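# Exact Sample Size Conditions for Cross-Data PCA under Arbitrary Dependence in High Dimension, Low Sample Size Context

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many observations cross-data principal component analysis needs when the standardized scores have bounded fourth moments and are otherwise arbitrarily dependent. The noise in a cross-data matrix, or in a diagonal-deleted Gram matrix, is shown to be a weighted matching of the observations, up to a dimension-free error. For a fixed number of spikes that dominate an arbitrary remaining spectrum, this leads to a necessary and sufficient condition for consistency over any kurtosis class with bound greater than 3. For a spike of order $d^\alpha$, $\alpha\le 1/2$, over eigenvalues of order one, the cross-data condition is $d^{2-3\alpha}/n\to0$. The known sufficient condition was $d^{2-2\alpha}/n\to0$. Splitting the sample into three groups instead of two lowers the exact exponent to $2-4\alpha$, and no larger fixed number of groups lowers it further. For a separated spike, the same conditions give a root-$n$ expansion of the eigenvalue and consistent scores.

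**Key Words:** Consistency; Cross-data matrix; Diagonal deletion; Dual covariance matrix; HDLSS; Paley inequality; Random kernel matrix; Sample size.

## 1. Introduction

In High Dimension, Low Sample Size (HDLSS) data, the number $d$ of variables far exceeds the number $n$ of observations, and the dependence among the variables can rarely be modelled or checked. It therefore matters how large $n$ must be for Principal Component Analysis (PCA) to work whatever that dependence is.

Jung and Marron (2009) studied PCA for fixed $n$ under a mixing condition. Yata and Aoshima (2009) assumed only bounded fourth moments of the standardized Principal Component (PC) scores. They proved that a spike of order $d^\alpha$, $\alpha\le1$, is estimated consistently if $d^{2-2\alpha}/n\to0$. Their Lemma 2 shows that the off-diagonal noise in the dual covariance matrix is harmless for $\alpha>1/2$, but it keeps the exponent $2-2\alpha$ for $\alpha\le1/2$.

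The cross-data-matrix (CDM) method of Yata and Aoshima (2010) uses only inner products between two halves of the sample, and it inherits the conditions of that lemma. With independent scores, the exponent falls to essentially $1-2\alpha$ for consistency and to $2-4\alpha$ for asymptotic normality. Yata and Aoshima (2013) gave further sufficient conditions in terms of mixed moments. Diagonal deletion and diagonal imputation were analyzed under independence or light tails by Cai et al. (2021), Abbe et al. (2022) and Zhang et al. (2022). Nakayama (2026) gave a sub-Gaussian theory for the CDM method.

These results do not say what arbitrary dependence actually costs the methods, or how they fail. In this paper we answer both questions. The failure is caused by isolated pairs of observations with a large inner product, and such pairs do no harm when three groups are arranged in a cycle. For $\alpha\le1/2$, with the remaining eigenvalues of order one, consistency over a kurtosis class with bound $M>3$ is governed by the following conditions.

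| Estimator | Condition | Status |
|---|---|---|
| Conventional PCA | $d^{2-2\alpha}/n\to0$ | sufficient (Yata and Aoshima, 2009) |
| CDM; diagonal deletion with comparable spikes | $d^{2-3\alpha}/n\to0$ | necessary and sufficient (Corollary 1) |
| Three or more groups | $d^{2-4\alpha}/n\to0$ | necessary and sufficient (Corollary 1) |

We obtain the exact conditions for every noise spectrum dominated by the spike, without logarithmic factors. The necessity statements concern these estimators. They are not lower bounds for all statistical procedures.

Several ideas have precedents.

- Koltchinskii and Giné (2000) studied the spectra of diagonal-deleted kernel matrices. Rudelson and Vershynin (2007) and Tropp (2008) bounded norms of random submatrices up to logarithms.
- Soshnikov (2004) and Auffinger et al. (2009) showed that extreme eigenvalues follow extreme entries when the entries are independent and heavy-tailed.
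- The benefit of asymmetry for matrices with independent entries appears in Chen et al. (2021) and Bordenave et al. (2023).
- Kong and Valiant (2017) used cyclic products of inner products to estimate spectral moments.

## 2. HDLSS setting and estimators

Let $X=[x_1,\dots,x_n]$ have independent and identically distributed columns with mean zero. Their covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $h_j$. Write $x_r=\sum_j\lambda_j^{1/2}z_{jr}h_j$, where

$$E z_{jr}=0,\qquad E z_{jr}z_{lr}=\delta_{jl},\qquad E z_{jr}^4\le M. \tag{1}$$

Nothing else is assumed about the joint law of the scores, which may change with $d$. Limits are taken as $d\to\infty$ and $n=n(d)\to\infty$, with $M$ fixed.

Fix $m$ with $\lambda_m>0$. The noise eigenvalues are $\mu_j=\lambda_{m+j}$, with $\mu_j=0$ for $j>d-m$. The noise vectors are $y_r=(\mu_j^{1/2}z_{m+j,r})_j$. In all asymptotic statements, $i\le m$ is fixed and

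$$\mu_1/\lambda_i\to0. \tag{2}$$

The main example is the model

$$\lambda_l=a_ld^{\alpha_l}\quad(l\le m),\qquad c\le\lambda_j\le c'\quad(j>m), \tag{3}$$

where $a_l,\alpha_l,c,c'$ are positive constants.

Fix $k\ge1$ and suppose for simplicity that $2k$ divides $n$. Split the indices into groups $I_1,\dots,I_k$ of size $\nu=n/k$, numbered modulo $k$. Call $(r,s)$ *allowed* if $r\ne s$ and $r\in I_g$, $s\in I_{g+1}$ for some $g$. Define the $n\times n$ matrix

$$(C_k)_{rs}=\begin{cases}x_r^Tx_s/\nu&\text{if }(r,s)\text{ is allowed},\\0&\text{otherwise.}\end{cases}$$

Let $\hat\lambda_i$ be the $(ki)$-th largest modulus among the eigenvalues of $C_k$.

The matrix $C_1$ is the dual covariance matrix $S_D=X^TX/n$ with its diagonal deleted. Deletion also removes part of the signal, so **for $k=1$ the asymptotic statements assume in addition that $\lambda_1=O(\lambda_i)$.**

For $k\ge2$, let $X_g$ be the data matrix of group $g$. Then

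$$\det(wI-C_k)=\det\Big(w^kI-\nu^{-k}(X_1^TX_2)(X_2^TX_3)\cdots(X_k^TX_1)\Big),$$

so the spectrum is invariant under rotation by $2\pi/k$. For $k=2$, $\hat\lambda_i$ is the $i$-th singular value of $X_1^TX_2/\nu$, which is the CDM estimator. None of these estimators requires truncation or knowledge of $m$ or $M$.

Two quantities govern the results:

$$\Psi=\Big(\frac1n\sum_{j\le n^2}j\mu_j^3\Big)^{1/3}+\Big(\sum_{j>n^2}\mu_j^2\Big)^{1/2},\qquad \Phi=n^{-1/4}\Big(\sum_j\mu_j^2\Big)^{1/2}.$$

Under (3), $\Psi\asymp\min(d^{1/2},d^{2/3}n^{-1/3})$ and $\Phi\asymp d^{1/2}n^{-1/4}$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\lesssim$ for an inequality up to a constant depending only on $k$ and $M$.

## 3. Structure of the noise matrix

Let $N$ be the matrix $C_k$ computed from $y_1,\dots,y_n$. For $k\le2$, let $T$ keep each entry of $N$ whose absolute value strictly exceeds that of every other entry in its row and column, and set the other entries to zero. Then $T$ is a weighted matching. Its nonzero eigenvalues are $\pm N_{rs}$ over the matched pairs.

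**Theorem 1.** *Under (1), the following hold for all $n$, $d$ and all eigenvalues.*

*(i) If $k\le2$, then $E\|N-T\|^2\lesssim\mu_1^2+\Phi^2$.*

*(ii) If $k\le2$, then $E\|N\|\lesssim\mu_1+\Psi$.*

*(iii) If $k\ge3$, then $E\|N^2\|\lesssim\mu_1^2+\Phi^2$.*

**Remark 1.** By (i), noise eigenvalues well above $\mu_1+\Phi$ are essentially single inner products. A large entry creates an eigenvalue because a path can cross it and return at once. For $k\ge3$ this return is impossible. The norm of $N$ may still be large, but (iii) bounds its spectral radius.

**Remark 2.** The proofs of (i) and (iii) apply to any symmetric kernel $K(\xi,\xi')$ of independent and identically distributed variables. One takes $\mu_1$ to be the norm of the integral operator, puts $\Phi^4=n^{-1}E\{E(K^2\mid\xi)^2\}$, and replaces the vector $\Gamma^{1/2}y_r$ of the Appendix by the function $K(\xi_r,\cdot)$.

## 4. Consistency and asymptotic normality of eigenvalues

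We study the property

$$\hat\lambda_i/\lambda_i=1+o_p(1). \tag{4}$$

The first result treats an individual sequence of distributions.

**Theorem 2.** *Let $k\le2$. Assume (1), (2) and $\Phi/\lambda_i\to0$. Then (4) holds if and only if*

$$n^2P(|y_1^Ty_2|>c\,\nu\lambda_i)\to0\quad\text{for every }c>1. \tag{5}$$

*If (5) fails with $\nu=n$, then the $i$-th singular value of $S_D+\Delta$ is inconsistent for every diagonal matrix $\Delta$, even one that depends on the data.*

The next result treats the whole class (1).

**Theorem 3.** *Let $M>3$ and let the eigenvalues satisfy (2). Then (4) holds for every sequence of distributions with these eigenvalues satisfying (1) if and only if*

$$\Psi/\lambda_i\to0\quad(k\le2),\qquad\qquad \Phi/\lambda_i\to0\quad(k\ge3). \tag{6}$$

*The sufficiency holds for every $M$.*

**Corollary 1.** *Under (3), condition (6) always holds if $\alpha_i>1/2$. If $\alpha_i\le1/2$, it is equivalent to*

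*(i) $d^{2-3\alpha_i}/n\to0$ for $k\le2$,*

*(ii) $d^{2-4\alpha_i}/n\to0$ for $k\ge3$.*

Thus a guarantee over the class with $n<d$ is available exactly for $\alpha_i>1/3$ with two groups, and for $\alpha_i>1/4$ with three.

**Remark 3.** More data can destroy consistency. Let $\mu_j=1$ for $j\le d-m$, where $d-m$ is a power of two. Let $y_r$ be a random row of a Hadamard matrix with a random sign, independent of the spike scores. Then $|y_1^Ty_2|$ equals $d-m$ with probability $1/(d-m)$ and is zero otherwise. Take $3/8<\alpha_i<1/2$ and $n\asymp d^\gamma$. By Theorem 2, the CDM estimator is

- consistent for $2-4\alpha_i<\gamma<1/2$,
- inconsistent for $1/2<\gamma<1-\alpha_i$,
- consistent again for $\gamma>1-\alpha_i$.

The three-group estimator is consistent in all three ranges.

Call $\lambda_i$ *separated* if $\liminf|\lambda_l/\lambda_i-1|>0$ for all $l\le m$ with $l\ne i$.

**Theorem 4.** *Assume (1), (2) and (6), and let $\lambda_i$ be separated. Then*

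$$\frac{\hat\lambda_i}{\lambda_i}=\frac1n\sum_{r=1}^nz_{ir}^2+o_p(n^{-1/2}).$$

*In particular, if the law of $z_{ir}$ does not depend on $d$ and $M_i=\operatorname{Var}(z_{ir}^2)>0$, then $(n/M_i)^{1/2}(\hat\lambda_i/\lambda_i-1)\Rightarrow N(0,1)$.*

**Remark 4.** Splitting does not increase the asymptotic variance. With three groups, normality holds under arbitrary dependence at the exponent $2-4\alpha_i$ that was known for the CDM method with independent scores.

The barrier at three groups comes from having only four moments. With more moments, further splitting approaches the exponent $1-2\alpha_i$ of the independent case.

**Theorem 5.** *Assume (1) and (3) with $\alpha_i<1/2$, and let $n\asymp d^\gamma$. Suppose that $E|z_{jr}|^p\le M_p$ for some fixed $p\ge4$, and put $\gamma_p=(1-2\alpha_i)p/(p-2)$.*

*(i) If $\gamma>\gamma_p$, then (4) holds for every fixed $k\ge k_0(\alpha_i,\gamma,p)$.*

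*(ii) Suppose that $\gamma\le\gamma_p$ and that $M$ and $M_p$ exceed the corresponding standard normal moments. Then, for every fixed $k\ge3$, (4) fails for some such sequence of distributions.*

## 5. PC directions and PC scores

Under the assumptions of Theorem 4, $\hat\lambda_i$ is itself a simple eigenvalue of $C_k$ with probability tending to one. Let $\hat v_i$ be a real unit right eigenvector for it. We estimate the score $s_{ir}=h_i^Tx_r$ and the direction $h_i$ by

$$\hat s_{ir}=(n\hat\lambda_i)^{1/2}\hat v_{ir},\qquad \hat h_i=X\hat v_i/\|X\hat v_i\|.$$

**Theorem 6.** *Under the assumptions of Theorem 4, and for a suitable sign of $\hat v_i$,*

$$\frac1{n\lambda_i}\sum_{r=1}^n(\hat s_{ir}-s_{ir})^2=o_p(n^{-1/2}).$$

*If also $\sum_j\mu_j/(n\lambda_i)\to0$, then $\operatorname{Angle}(\hat h_i,h_i)=o_p(1)$.*

**Remark 5.** Under (3), the extra condition is $d^{1-\alpha_i}/n\to0$. Yata and Aoshima (2009, Corollary 2) obtained consistent directions under this condition for independent scores. With three groups it implies (6) whenever $\alpha_i\ge1/3$, so independence is unnecessary in that range.

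## Appendix

Put $\lambda=\lambda_i$, $\Gamma=\operatorname{diag}(\mu_j)$, $F=\sum_j\mu_j^2$, $K_{rs}=y_r^Ty_s$ and $f(y)=y^T\Gamma y$. For $r\ne s$ and $l\le m$, condition (1) and the Cauchy–Schwarz inequality give

$$E(K_{rs}^2\mid x_r)=f(y_r),\quad Ef(y_r)^2\le MF^2,\quad Ez_{lr}^2f(y_r)\le MF,\quad Ez_{lr}y_r=0. \tag{7}$$

Let $Y=[y_1,\dots,y_n]$, let $Y_g$ be its part in group $g$, and put $V=\Gamma^{1/2}YY^T\Gamma^{1/2}/n$. Write $\|\cdot\|_{\rm HS}$ for the Frobenius norm. Since $E\|V-\Gamma^2\|_{\rm HS}^2\le Ef(y_1)^2/n$, we have

$$E\|V\|\le\mu_1^2+M^{1/2}\Phi^2. \tag{8}$$

We write $s_j(\cdot)$ for the $j$-th singular value, $\operatorname{off}(\cdot)$ for a matrix with its diagonal deleted, and $w$ for $wI$.

**Lemma 1.** *For every $k$, $E\|\operatorname{off}(N^2)\|\lesssim\mu_1^2+\Phi^2$.*

*Proof.* For $s\ne t$, we have $(N^2)_{st}=\nu^{-2}\sum_rK_{sr}K_{rt}$. The sum runs over the $n_{st}$ indices $r$ for which $(s,r)$ and $(r,t)$ are allowed. Given $y_s$ and $y_t$, its terms are independent with mean $y_s^T\Gamma y_t$. Put $B_{st}=\nu^{-2}n_{st}\,y_s^T\Gamma y_t$ and $B_{ss}=0$. Then

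$$E\|\operatorname{off}(N^2)-B\|_{\rm HS}^2\le n^3\nu^{-4}Ef(y_1)^2\lesssim\Phi^4 .$$

For $k\le2$, $B$ is the off-diagonal part of a positive semidefinite matrix of norm at most $k\|V\|$. For $k\ge3$, its only nonzero blocks are $Y_g^T\Gamma Y_{g+2}/\nu$, one in each block row and column. In both cases $\|B\|\le k\|V\|$. Now apply (8). □

**Lemma 2.** *Let $k\le2$ and $Q=\sum_r\sum_{s\ne t}N_{rs}^2N_{rt}^2$. Then*

$$\|N-T\|^2\le\|\operatorname{off}(N^2)\|+4Q^{1/2},\qquad EQ\lesssim\Phi^4.$$

*Proof.* The bound on $EQ$ follows from (7). Put $R=N-T$. Each nonzero entry of $TR$ is a single product $N_{sr}N_{rt}$ with $s\ne t$. Hence $TR$ has zero diagonal and $\|TR\|_{\rm HS}^2\le Q$. Since $T^2$ is diagonal,

$$\|\operatorname{off}(R^2)\|=\|\operatorname{off}(N^2)-TR-RT\|\le\|\operatorname{off}(N^2)\|+2Q^{1/2}.$$

If $R_{rs}\ne0$, some other entry of $N$ in row $r$ or column $s$ is at least as large in absolute value, so $R_{rs}^4\le Q$. Therefore $\rho=(R^2)_{rr}$ satisfies

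$$\rho^2\le\sum_sR_{rs}^4+Q\le Q^{1/2}\rho+Q,$$

which gives $\rho\le2Q^{1/2}$. As $R$ is symmetric, $\|R\|^2=\|R^2\|$, and the claim follows. □

The next lemma has the form of Paley's inequality for uniformly bounded orthonormal systems (Zygmund, 1959, Chapter XII). For a product of two independent copies, a stopping argument lets fourth moments replace boundedness.

**Lemma 3.** *We have $E|K_{12}|^3\le192M\sum_jj\mu_j^3$. Moreover, for $t>0$,*

$$n^2P(|K_{12}|>nt)\lesssim(\Psi/t)^3+(\Psi/t)^2,\qquad \Phi^4\lesssim\mu_1\Psi^3+\Psi^4/n. \tag{9}$$

*Proof.* The arithmetic–geometric mean inequality gives

$$\mu_l\mu_j^2\le\tfrac13\mu_l^3(l/j)^{4/3}+\tfrac23\mu_j^3(j/l)^{2/3}.$$

Since $\sum_{j\ge l}(l/j)^{4/3}\le4l$ and $\sum_{l\le j}(j/l)^{2/3}\le3j$, it follows that

$$\sum_{l\le j}\mu_l\mu_j^2\le4\sum_jj\mu_j^3. \tag{10}$$

Let $\eta_j$ and $\eta_j'$ be the coordinates of $y_1$ and $y_2$, and put $\rho_j=\sum_{l\le j}\eta_l^2$. For $u>0$, let $J\ge0$ be the last index with $\rho_J\le u$. Define $J'$ from $y_2$ in the same way.

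The part of $K_{12}$ with $j\le\min(J,J')$ is at most $u$ in absolute value. Thus $|K_{12}|>2u$ forces $|\sum_{j>J}\eta_j\eta_j'|>u$ or $|\sum_{j>J'}\eta_j\eta_j'|>u$. Condition on $y_1$ in the first case and on $y_2$ in the second. Chebyshev's inequality yields

$$P(|K_{12}|>2u)\le2u^{-2}\sum_j\mu_jE\{\eta_j^2\,1(\rho_j>u)\}.$$

Consequently,

$$E|K_{12}|^3=24\int_0^\infty u^2P(|K_{12}|>2u)\,du\le48\sum_j\mu_jE\eta_j^2\rho_j\le48M\sum_{l\le j}\mu_l\mu_j^2 .$$

With (10), this proves the first claim.

Apply that claim to the coordinates $j\le n^2$, and Chebyshev's inequality to the others, to obtain the tail bound in (9). Finally,

$$\Big(\sum_{j\le n^2}\mu_j^2\Big)^2\le2\mu_1\sum_{l\le j\le n^2}\mu_l\mu_j^2\le8\mu_1n\Psi^3,$$

which gives the bound on $\Phi$. □

**Lemma 4.** *Let $X_1,X_2$ be the two halves of the sample. Suppose that $\mu_1+\Phi=o(t)$ and $\liminf n^2P(|K_{12}|>nt)>0$. Then, for every $\varepsilon>0$,*

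$$\liminf P\{s_i(X_1^TX_2)\ge(1-\varepsilon)nt\}>0.$$

*Proof.* Put $q=i+m$. Take $q$ disjoint sets of size $\lfloor n/(2q)\rfloor$ in each half and pair them off. For one pair of sets, let $W$ count the inner products between them with $|K_{rs}|>nt$. Then $\liminf EW>0$. Since $P(|K_{12}|>nt\mid y_1)\le f(y_1)/(nt)^2$,

$$EW^2\le(EW)^2+EW+2M\Phi^4/t^4 .$$

So $P(W>0)\ge(EW)^2/EW^2$ is bounded away from zero.

The $q$ pairs of sets are independent. Hence, with probability bounded away from zero, $Y_1^TY_2$ has at least $q$ entries exceeding $nt$ in absolute value. By Lemmas 1 and 2 with $k=2$, this matrix differs from its matching part by $o_p(nt)$ in norm. On that event, therefore, $s_q(Y_1^TY_2)\ge nt-o_p(nt)$. The difference $X_1^TX_2-Y_1^TY_2$ has rank at most $m$, which completes the proof. □

We now add the signal. Let $U$ be the $n\times km$ matrix with columns $\nu^{-1/2}(z_{lr}1(r\in I_g))_r$, for $g\le k$ and $l\le m$. Then $U^TU=I+O_p(n^{-1/2})$. Let $P_k$ be the cyclic permutation matrix with ones at $(g,g+1)$, and put

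$$L=P_k\otimes\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad \tilde N=C_k-ULU^T.$$

The matrix $L$ is normal. Its eigenvalues are the $\lambda_l$ multiplied by the $k$-th roots of unity.

For $k\ge2$ we have $\tilde N=N$. For $k=1$ we have $\tilde N=N-\Delta_0$, where $\Delta_0=\operatorname{diag}(n^{-1}\sum_{l\le m}\lambda_lz_{lr}^2)$. In that case (1) and $\lambda_1=O(\lambda)$ give

$$\|\Delta_0\|=O_p(\lambda n^{-1/2}),\qquad\|U^T\Delta_0U\|=O_p(\lambda/n). \tag{11}$$

**Lemma 5.** *For every $k$,*

$$\|NU\|+\|U^TN\|=O_p(\Phi n^{-1/4}),\qquad\|U^TNU\|=O_p(\Phi n^{-1/2}).$$

*If $\|V\|=O_p(\beta^2)$ for a deterministic sequence $\beta$, then, for $1\le j\le k-1$,*

$$\|N^jU\|=O_p(\beta^{j-1}(F/n)^{1/2}),\qquad\|N^j\|=O_p(\beta^{j-1}F^{1/2}).$$

*Proof.* An entry of $NU$ has the form $\nu^{-3/2}\sum_sK_{rs}z_{ls}$. Given $y_r$, its terms are independent and centered. By (7), $E\|NU\|_{\rm HS}^2\lesssim F/n=\Phi^2n^{-1/2}$. The same holds for $U^TN$.

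An entry of $U^TNU$ is a sum of terms $\nu^{-2}z_{lr}K_{rs}z_{l's}$. The terms with $s<r$ form a martingale $\nu^{-2}\sum_rz_{lr}y_r^Tb_r$, where $b_r$ is a sum of vectors $z_{l's}y_s$ with $s<r$. By (7) and Hölder's inequality,

$$E|z_{lr}y_r^Tb_r|^{4/3}\le M^{1/3}(nMF)^{2/3}.$$

Martingale differences $\xi_r$ satisfy $E|\sum\xi_r|^{4/3}\le2\sum E|\xi_r|^{4/3}$ (von Bahr and Esseen, 1965). So this part is $O_p(n^{-2}n^{3/4}(nF)^{1/2})=O_p(\Phi n^{-1/2})$. The terms with $s>r$ are treated in the same way.

For the last claims, let $W$ be a matrix that does not depend on group $g-1$. Conditionally on all the other groups,

$$E\|\nu^{-1}Y_{g-1}^TY_gW\|_{\rm HS}^2=\nu^{-1}\|\Gamma^{1/2}Y_gW\|_{\rm HS}^2\le k\|V\|\,\|W\|_{\rm HS}^2 .$$

For $j\le k-1$, each block of $N^j$ or $N^jU$ involves $j+1$ distinct groups. Start from the bound on $NU$ and from $E\|N\|_{\rm HS}^2\le kF$, and apply the conditional Markov inequality $j-1$ times. □

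Call $t>0$ *regular* if $|t-\lambda_l|\ge\delta\lambda_l$ for all $l\le m$, where $\delta>0$ does not depend on $d$. Every interval $[t_0,(1+\varepsilon)t_0]$ contains a regular point with $\delta=\delta(\varepsilon,m)$. On the circle $|w|=t$ we then have $\|(w-L)^{-1}L\|\le1/\delta$.

**Lemma 6.** *Put $G(w)=wU^T(w-\tilde N)^{-1}U$. Suppose that $\tilde N$ has spectral radius $o_p(\lambda)$ and that $\sup_{|w|\ge\lambda/2}\|G(w)-I\|=o_p(1)$. For regular $t\ge\lambda/2$, with probability tending to one, $C_k$ has exactly $k\,\#\{l\le m:\lambda_l>t\}$ eigenvalues of modulus greater than $t$. In particular, (4) holds.*

*Proof.* Sylvester's determinant identity gives

$$\det(w-C_k)=\det(w-\tilde N)\,\det(I-L/w)\,\det\{I-(w-L)^{-1}L(G(w)-I)\}. \tag{12}$$

The last determinant has fixed size and equals $1+o_p(1)$ uniformly on $|w|=t$. The argument principle gives the count. Taking regular points just below and just above $\lambda$ proves (4). □

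**Proof of Theorem 1.** Lemmas 1 and 2 give (i). By the union bound and (9), $E\|T\|\le E\max_{r,s}|N_{rs}|\lesssim\Psi$. Also $\Phi\lesssim\mu_1+\Psi$ by (9), so (ii) follows. For $k\ge3$ the diagonal of $N^2$ is zero, and (iii) is Lemma 1. □

**Proof of Theorem 2.** Suppose that (5) holds. The union bound, Theorem 1(i) and (11) give $\|\tilde N\|\le\lambda+o_p(\lambda)$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $U$. By Lemma 5 and (11),

$$\|C_k-ULU^T-\Pi\tilde N\Pi\|=o_p(\lambda).$$

The symmetric matrices $ULU^T$ and $\Pi\tilde N\Pi$ act on orthogonal subspaces. The nonzero singular values of the first are $\lambda_l(1+o_p(1))$, with $k$ of them for each $l$. Those of the second are at most $\lambda+o_p(\lambda)$. Hence $s_{ki}(C_k)=\lambda+o_p(\lambda)$.

Suppose instead that (5) fails for some $c>1$. Apply Lemma 4 along a subsequence, with $t=c\lambda/k$ and $(1-\varepsilon)c>1$. For $k=2$ we have $\hat\lambda_i=s_i(X_1^TX_2)/\nu$, so (4) fails. For $\nu=n$, the matrix $X_1^TX_2/n$ is a submatrix of $S_D+\Delta$ for every diagonal $\Delta$. This proves the remaining claims. □

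**Proof of sufficiency in Theorem 3.** Under (2) and (6), $\mu_1+\Phi=o(\lambda)$ for every $k$. Theorem 1 and (11) give $\|\tilde N\|=o_p(\lambda)$ for $k\le2$, and $\|\tilde N^2\|=o_p(\lambda^2)$ for $k\ge3$. We claim that

$$\sup_{|w|\ge\lambda/2}\|(w-\tilde N)^{-1}\tilde NU\|=o_p(n^{-1/4}). \tag{13}$$

For $k\le2$, this follows from Lemma 5 and (11). For $k\ge3$, write

$$(w-N)^{-1}NU=(w^2-N^2)^{-1}(wNU+N^2U)$$

and use Lemma 5 with $\beta=\mu_1+\Phi$, as permitted by (8).

Next,

$$G(w)=U^TU+w^{-1}U^T\tilde NU+w^{-1}U^T\tilde N(w-\tilde N)^{-1}\tilde NU.$$

Lemma 5, (11) and (13) therefore give

$$\sup_{|w|\ge\lambda/2}\|G(w)-U^TU\|=o_p(n^{-1/2}). \tag{14}$$

Lemma 6 now yields (4). □

Two of the counterexamples below use a *Gaussian completion*. Fix $\kappa\in(0,1]$ with $\kappa^2+3<M$. On an event of probability $\pi$, prescribe a symmetric law for the score vector $z$. Suppose that it contributes a matrix $Q_0\preceq I$ to $Ezz^T$ and at most $\kappa^2$ to each fourth moment. Off that event, let $z$ be centered normal with covariance $(I-Q_0)/(1-\pi)$. Then $Ezz^T=I$ and $Ez_j^4\le\kappa^2+3/(1-\pi)$, so (1) holds when $\pi$ is small.

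We also use the following fact. If $\sigma_1,\sigma_2,\dots$ are the sums of the $\mu_j$ over consecutive blocks of length $J$, then monotonicity and the Cauchy–Schwarz inequality give

$$J\sum_{j>J}\mu_j^2\le\sum_b\sigma_b^2\le JF. \tag{15}$$

In each construction, coordinates beyond $d$ are discarded.

**Proof of necessity in Theorem 3 for $k\le2$.** Pass to a subsequence on which $\Psi/\lambda$ is bounded away from zero. By (2) and (9), $\mu_1+\Phi=o(\Psi)$. Take a large constant $A\ge1$ with $A\Psi\ge4\lambda$, and put $u=An\Psi$. By Lemma 4 with $t=A\Psi$, it suffices to construct laws with

$$\liminf n^2P(|K_{12}|>u)>0. \tag{16}$$

On a further subsequence, one of two cases holds.

*Case 1: $\sum_{j\le n^2}j\mu_j^3=o(n\Psi^3)$.* Then $n\mu_{n^2}=o(\Psi)$. Let $J$ be a power of two in $[9A^2n^2,18A^2n^2]$. It follows that $\sum_{j>J}\mu_j^2=(1+o(1))\Psi^2$.

Choose one row of a $J\times J$ Hadamard matrix uniformly at random. Copy it into every block of $J$ consecutive noise scores, with an independent random sign for each block. Let the spike scores be independent signs. Then (1) holds.

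Two observations choose the same row with probability $1/J$. In that event, $K_{12}$ is a sum of the $\sigma_b$ with independent signs. By (15), its standard deviation is at least $(3-o(1))u$. By the Paley–Zygmund inequality, its absolute value exceeds half of its standard deviation with probability at least $3/16$. This proves (16).

*Case 2: $\sum_{j\le n^2}j\mu_j^3/(n\Psi^3)$ is bounded away from zero.* Now use dyadic blocks. For $d_b=2^b\le n^2$, put $\sigma_b=\sum_{d_b\le j<2d_b}\mu_j$. Monotonicity gives

$$\sum_{j\le n^2}j\mu_j^3\le\mu_1^3+8\sum_b\sigma_b^3/d_b,\qquad \sigma_b\le(2nd_b)^{1/3}\Psi. \tag{17}$$

The blocks with $\sigma_bd_b<u$ contribute to $\sum_b\sigma_b^3/d_b$ at most

$$\sum_b\min(\mu_1^3d_b^2,\,u^3d_b^{-4})\lesssim\mu_1^2u=o(n\Psi^3).$$

Ignore these blocks. Over the remaining ones, $\sum_b\sigma_b^3/d_b$ is still at least a constant times $n\Psi^3$.

For each remaining block, put $\theta_b^2=2u/\sigma_b$ and $\pi_b=\kappa^2\theta_b^{-4}$. By (17), $\sum_b\theta_b^{-4}\lesssim A^{-2}$. For large $A$, therefore, $\sum_b\pi_b$ is small and $\theta_b\ge1$. Since $d_b\theta_b^{-2}\ge1/2$, there is a power of two $J_b\in[1,d_b]$ with

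$$d_b\theta_b^{-2}\le J_b\le2d_b\theta_b^{-2}.$$

Take disjoint events of probabilities $\pi_b$. On the $b$-th event, set all scores outside block $b$ to zero. Fill block $b$ with $d_b/J_b$ copies of one random row of a $J_b\times J_b$ Hadamard matrix, multiplied by $\theta_b$ and by one random sign.

This event contributes $\kappa^2$ to each fourth moment in the block. Its contribution to the covariance of the block has norm $\pi_b\theta_b^2d_b/J_b\le1$. So the Gaussian completion applies.

If two observations choose the same block and the same row, then $|K_{12}|=\theta_b^2\sigma_b=2u$. Hence

$$P(|K_{12}|>u)\ge\sum_b\frac{\pi_b^2}{J_b}\ge\frac{\kappa^4}{16u^3}\sum_b\frac{\sigma_b^3}{d_b},$$

and (16) follows. □

**Proof of necessity in Theorem 3 for $k\ge3$, and of Theorem 5(ii).** Put $\phi=n^{1/p-1/2}F^{1/2}$. For Theorem 3 take $p=4$, so that $\phi=\Phi$. In both theorems, $\phi/\lambda$ is bounded away from zero along a subsequence. There $\mu_1=o(\phi)$.

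*The distribution.* Put $J=\lfloor n^{1-2/p}\rfloor$ and $\theta^2=\kappa n^{2/p}$. An observation is *heavy* with probability $1/n$. Its spike scores are then zero. Its noise scores equal $\pm\theta$, with one independent sign for each block of length $J$.

The contribution to the covariance has norm at most $\theta^2J/n\le1$. Apply the Gaussian completion, and call the other observations *light*. Heavy observations add at most $\kappa^{p/2}$ to each $p$-th moment, so the moment bounds hold for small $\kappa$ and large $n$. The noise covariances of light and heavy observations satisfy $\Gamma'\preceq2\Gamma$ and $\Gamma''\preceq n\Gamma$, respectively.

With probability bounded away from zero, each group contains exactly $i$ heavy observations. Condition on any such set of heavy indices and list them first:

$$C_k=\begin{pmatrix}H&B\\B'&C'\end{pmatrix},\qquad C'=ULU^T+N'.$$

Here $U$ is restricted to the light rows, and $U^TU=I+o_p(1)$.

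*The heavy block.* Since $F\sim J\phi^2$, (15) gives $\sum_b\sigma_b^2\sim J^2\phi^2$. Also $\max_b\sigma_b\le J\mu_1=o(J\phi)$. The allowed entries of $H$ are $\theta^2\nu^{-1}\sum_b\sigma_b\epsilon_{br}\epsilon_{bs}$, where the $\epsilon_{br}$ are independent signs. These entries are uncorrelated because $k\ge3$.

By the multivariate Lindeberg theorem, the $k$ nonzero blocks of $H/(k\kappa\phi)$ converge in law to independent $i\times i$ standard Gaussian matrices. Choose a constant $A$ with $A\phi\ge2\lambda$, and a regular $t\in[A\phi,2A\phi]$. Then the event $s_{ki}(H)\ge2t$ has probability bounded away from zero.

*The light block.* Chevet's inequality states that $E\|WZ\|\lesssim\|W\|_{\rm HS}+\nu^{1/2}\|W\|$ for a fixed matrix $W$ and a standard Gaussian matrix $Z$ with at most $\nu$ columns (Vershynin, 2018, Section 8.7). Applying it twice gives

$$\|N'\|=O_p(\mu_1+(F/n)^{1/2})=o_p(\phi).$$

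On $|w|=t$ we have

$$(w-ULU^T)^{-1}=w^{-1}I+w^{-1}U(w-LU^TU)^{-1}LU^T. \tag{18}$$

By regularity, $\|(w-LU^TU)^{-1}L\|=O_p(1)$ uniformly on this circle. Thus $(w-C')^{-1}$ differs from (18) by $o_p(1/\phi)$, uniformly.

*The coupling.* Given a heavy $y_r$, its inner product with a light $y_s$ is normal with variance at most $2\theta^2F\le2n\phi^2$. It is also independent of the spike scores. Hence $\|B\|+\|B'\|=O_p(\phi)$ and $\|BU\|=O_p(\phi n^{-1/2})$.

A nonzero entry of $BB'$ is $\nu^{-2}\sum_sK_{rs}K_{sr'}$, where $r\ne r'$ because $k\ge3$. Given the heavy observations, its variance is $O(\phi^4/n)$, and its mean is at most $|y_r^T\Gamma'y_{r'}|/\nu$ in absolute value. Moreover,

$$E(y_r^T\Gamma'y_{r'})^2\le\|\Gamma'\|\,\|\Gamma''\|\operatorname{tr}(\Gamma'\Gamma'')\le4n^2\mu_1^2\phi^2.$$

So $\|BB'\|=o_p(\phi^2)$. Together with (18), these bounds show that

$$\sup_{|w|=t}\|B(w-C')^{-1}B'\|=o_p(\phi).$$

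*Conclusion.* The Schur complement formula gives

$$\det(w-C_k)=\det(w-C')\det(w-H)\det\{I-(w-H)^{-1}B(w-C')^{-1}B'\}.$$

On the event $s_{ki}(H)\ge2t$, the second factor has no zero in $|w|\le t$, and the third is $1+o_p(1)$ on $|w|=t$. The first factor has degree $n-ki$. By the argument principle, at least $ki$ eigenvalues of $C_k$ lie outside the circle. Thus $\hat\lambda_i\ge t\ge2\lambda$ with probability bounded away from zero. □

**Proof of Corollary 1.** Substitute the orders of $\Psi$ and $\Phi$ from Section 2 into (6). □

**Proof of Theorem 4.** Apply (12) and (14) on a circle $|w-\lambda|=\varepsilon\lambda$, with $\varepsilon$ small and fixed. By separation, with probability tending to one, this circle contains exactly one eigenvalue $\hat w$ of $C_k$. The eigenvalue is real because $C_k$ is real. By Lemma 6 and the rotation invariance of the spectrum, $\hat w=\hat\lambda_i$.

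By Sylvester's identity, there is a real vector $c\ne0$ with $\hat wc=LG(\hat w)c$. Put $D=G(\hat w)-I$, which is $O_p(n^{-1/2})$ by (14). Then

$$(\hat w-L)c=LDc. \tag{19}$$

Let $e_l\in\mathbb R^{km}$ have entries $k^{-1/2}$ at the positions $(g,l)$, $g\le k$, and zeros elsewhere. It satisfies $Le_l=L^Te_l=\lambda_le_l$. On the orthogonal complement of $e_i$, the matrix $(\hat w-L)^{-1}L$ is bounded in probability, by separation. So (19) allows the normalization

$$e_i^Tc=1,\qquad c=e_i+O_p(n^{-1/2}).$$

Multiplying (19) by $e_i^T$ gives

$$\hat w/\lambda-1=e_i^TDe_i+O_p(1/n)=\|Ue_i\|^2-1+o_p(n^{-1/2}).$$

Since $Ue_i=n^{-1/2}(z_{ir})_r$, this is the stated expansion. The central limit theorem gives the limit law. □

**Proof of Theorem 5(i).** Minkowski's inequality gives $Ef(y_r)^{p/2}\le M_pF^{p/2}$. Hence $\max_rf(y_r)\le Fn^{2/p}\log d$ with probability tending to one.

For independent positive semidefinite $d\times d$ matrices $W_r$ of norm at most $b$, the matrix Chernoff inequality gives $E\|\sum W_r\|\le2\|\sum EW_r\|+b\log d$ (Tropp, 2015, Theorem 5.1.1). Apply it to the summands of $V$ that satisfy the preceding bound. We obtain $\|V\|=O_p(\beta^2)$ with

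$$\beta^2=1+dn^{2/p-1}\log^2d.$$

Since $\gamma>\gamma_p$, we have $\beta=O(\lambda d^{-\eta})$ for some $\eta=\eta(\alpha_i,\gamma,p)>0$. Take $k$ with $(k-2)\eta>1/2$. Lemma 5 then gives $\|N^{k-1}\|=o_p(\lambda^{k-1})$, and $\|N^jU\|=o_p(\lambda^j)$ for $1\le j\le k-2$. Therefore

$$w(w-N)^{-1}U=\{I-(N/w)^{k-1}\}^{-1}\sum_{j=0}^{k-2}(N/w)^jU=U+o_p(1)$$

uniformly in $|w|\ge\lambda/2$. Lemma 6 applies. □

**Proof of Theorem 6.** With $c$ as in (19), the vector $v=\hat w(\hat w-\tilde N)^{-1}Uc$ satisfies $C_kv=\hat wv$. By (13),

$$v=Uc+(\hat w-\tilde N)^{-1}\tilde NUc=Ue_i+o_p(n^{-1/4}).$$

Both $\|Ue_i\|$ and $\hat w/\lambda$ equal $1+O_p(n^{-1/2})$. The claim on the scores follows.

For $l\le m$, the component of $(n\lambda)^{-1/2}Xv$ along $h_l$ is $(\lambda_l/\lambda)^{1/2}e_l^TU^Tv$. We have

$$U^Tv=G(\hat w)c=e_i+o_p(1),\qquad \lambda_le_l^TU^Tv=\hat w\,e_l^Tc.$$

For $l=i$, the component therefore tends to one. For $l\ne i$, both $e_l^TU^Tv$ and $(\lambda_l/\lambda)e_l^TU^Tv$ are $o_p(1)$, so the component tends to zero.

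For the noise part, (1) gives

$$E\|YUe_i\|^2/n\le M\operatorname{tr}\Gamma/n,\qquad E\|YY^T/n\|\le\mu_1+M^{1/2}n^{-1/2}\operatorname{tr}\Gamma,$$

the second bound by the argument for (8). Since $\|v-Ue_i\|^2=o_p(n^{-1/2})$, we obtain

$$\|Yv\|^2/n=O_p(\mu_1+\operatorname{tr}\Gamma/n)=o_p(\lambda).$$

Thus $(n\lambda)^{-1/2}Xv=h_i+o_p(1)$. □

## References

- Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* **50**, 2359–2385.
- Auffinger, A., Ben Arous, G. and Péché, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* **45**, 589–610.
- Bordenave, C., Coste, S. and Nadakuditi, R. R. (2023). Detection thresholds in very sparse matrix completion. *Found. Comput. Math.* **23**, 1619–1743.
- Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.* **49**, 944–967.
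- Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.* **49**, 435–458.
- Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. *Ann. Statist.* **37**, 4104–4130.
- Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* **6**, 113–167.
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.
- Nakayama, Y. (2026). Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.
- Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* **54**, Article 21.
- Soshnikov, A. (2004). Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. *Electron. Commun. Probab.* **9**, 82–91.
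- Tropp, J. A. (2008). Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris* **346**, 1271–1274.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.
- Yata, K. and Aoshima, M. (2009). PCA consistency for non-Gaussian data in high dimension, low sample size context. *Commun. Statist. Theory Meth.* **38**, 2634–2652.
- Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *J. Multivariate Anal.* **101**, 2060–2077.
- Yata, K. and Aoshima, M. (2013). PCA consistency for the power spiked model in high-dimensional settings. *J. Multivariate Anal.* **122**, 334–354.
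- Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* **50**, 53–80.
- Zygmund, A. (1959). *Trigonometric Series*, 2nd ed., Vol. II. Cambridge University Press.
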